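# On posterior mass and the frequentist coverage of credible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequentist may use enlarged credible sets as asymptotic confidence sets, provided the prior satisfies Kleijn's condition of remote contiguity. We prove this theorem from one observation: under its hypotheses, the posterior mass near the truth exceeds, with high probability, any given non-negative statistic of sufficiently small prior predictive mean. The proof of the observation is a single display in which no credible set, confidence set or test appears. Coverage follows because a set cannot be contained in a set of smaller mass. No measurability of the random sets is needed, and coverage holds for all credible sets simultaneously. Other choices of the statistic give the companion theorems on consistency, rates of convergence and Bayes factors.

## 1 Introduction

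Kleijn [4] proves four frequentist theorems about posteriors. He attaches most weight to the last, which converts credible sets to confidence sets, and our purpose is to simplify its proof. We do this by removing the random sets from the probabilistic part of the argument. What remains is a lemma on the posterior mass of a non-random set, and this lemma also replaces the separate argument that [4] needs for posterior concentration.

The rest of this section states the theorem and reviews earlier proofs. Section 2 contains the lemma, section 3 applies it to credible sets and section 4 to tests. Conclusions are drawn in section 5. Appendix A fixes notation, appendix B gives examples and a counterexample, and appendix C holds the proofs, which use no result from the literature. The main theorem requires only the first two proofs there. All numbering of and comparisons with [4] refer to its arXiv version of November 2017.

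### 1.1 Credibility and coverage

In smooth parametric models, the Bernstein-von Mises theorem justifies the frequentist use of credible sets [7]. The examples of Cox [1] and Freedman [2] show that this justification can fail in infinite dimensions. Kleijn's remedy is to raise the credible level and enlarge the set.

Suppose that for each $n$ and $\theta$ we are given a measurable set $B_n(\theta)\subset\Theta$ containing $\theta$, for example a ball. A set $C$ is *associated with $D$ under $B_n$* if

$$
C\supset\{\theta\in\Theta: B_n(\theta)\cap D\neq\varnothing\}.
$$

Sets $D_n(x)$ are *credible of level $1-o(a_n)$* if there are numbers $\gamma_n=o(a_n)$ and $P_n^{\Pi_n}$-null sets $N_n$ such that

$$
\Pi(\Theta\setminus D_n(x)\,|\,x)\le\gamma_n\quad\text{for all }x\notin N_n. \tag{1}
$$

This is definition 4.9 of [4], where the proof likewise takes the $o(a_n)$ to be uniform in $x$. The symbol $\lhd$ below is explained in definition 2.1.

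**Theorem 1.1** *(Kleijn [4], theorem 4.12). Let $\theta_0\in\Theta$, priors $\Pi_n$ and positive $a_n,b_n$ with $a_n=o(b_n)$ be given. Suppose that,*

*(i) $\Pi_n(B_n(\theta_0))\ge b_n$,*

*(ii) $P_{\theta_0,n}\lhd b_na_n^{-1}P_n^{\Pi_n|B_n(\theta_0)}$.*

*If the $D_n$ are credible of level $1-o(a_n)$ and the $C_n$ are associated with them under $B_n$, then*

$$
P_{\theta_0,n}\bigl(\theta_0\in C_n(X^n)\bigr)\to1.
$$

So if (i) and (ii) hold at every $\theta_0$, the $C_n$ are asymptotically consistent confidence sets.

The proof in [4] fixes the maps $D_n$ and $C_n$ and restricts to the data for which they are defined. It bounds the product $1\{\theta_0\notin C_n(x)\}\,\Pi(B_n(\theta_0)|x)$, integrates it, and applies Bayes's rule and remote contiguity to the non-coverage event, which must therefore be measurable. Kleijn and van Waaij [5, proposition 4.3] give the same calculation for singletons in a finite parameter space.

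A second argument appears in [5, section 4.1] and [6, lemma 5.3]: if the posterior concentrates on $B_n(\theta_0)$, that set is too heavy to be missed by a credible set. This is more transparent, but it does not prove theorem 1.1, whose hypotheses allow the posterior mass of $B_n(\theta_0)$ to go to zero (see example B.1).

We show that the second argument works without concentration, because (i) and (ii) already supply all the posterior mass it needs. The ingredients have precedents. Following Bayes's rule with remote contiguity is Kleijn's idea, and the comparison of masses is that of [5, 6]. That a true hypothesis rarely receives very small posterior probability was noted by Kerridge [3], and underlies the prior-posterior-ratio confidence sequences of Waudby-Smith and Ramdas [9, proposition 2.1]. Our contribution is lemma 2.2, with its data-dependent threshold, and the reduction of all four theorems to it.

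## 2 Posterior mass and remote contiguity

In this section we recall the condition on the prior and turn it into a lower bound for posterior mass.

**Definition 2.1** ([4], definitions 3.1 and 3.4). Let $P_n,Q_n$ be probability measures on $\mathscr X_n$ and let $\rho_n,c_n>0$. We write $c_n^{-1}Q_n\lhd\rho_n^{-1}P_n$ if, for all measurable $\phi_n:\mathscr X_n\to[0,1]$,

$$
P_n\phi_n=o(\rho_n)\quad\Longrightarrow\quad Q_n\phi_n=o(c_n).
$$

The case $c_n=1$ is written $Q_n\lhd\rho_n^{-1}P_n$ and is called *remote contiguity* at rate $\rho_n$.

**Lemma 2.2.** *Let $B_n\in\mathscr G$ and $a_n,b_n>0$ satisfy*

$$
\Pi_n(B_n)\ge b_n,\qquad P_{\theta_0,n}\lhd b_na_n^{-1}P_n^{\Pi_n|B_n}. \tag{2}
$$

*Then for all measurable $t_n:\mathscr X_n\to[0,\infty)$ with $P_n^{\Pi_n}t_n=o(a_n)$,*

$$
P_{\theta_0,n}\bigl(\Pi(B_n|X^n)\le t_n(X^n)\bigr)=o(1). \tag{3}
$$

*If (2) holds with $c_n^{-1}P_{\theta_0,n}$ in place of $P_{\theta_0,n}$, this probability is $o(c_n)$.*

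The reason is that $\Pi(B_n|x)$ is the density of $\Pi_n(B_n)P_n^{\Pi_n|B_n}$ with respect to $P_n^{\Pi_n}$, and a measure gives little weight to the region where its density is small. The following converse is not needed later, but shows that the lemma discards nothing.

**Proposition 2.3.** *Let $b_n=\Pi_n(B_n)>0$. If (3) holds for every sequence $(t_n)$ as in lemma 2.2, then (2) holds.*

## 3 Confidence sets from credible sets

To obtain coverage, we let $t_n$ be the posterior mass that a credible set is permitted to omit.

**Theorem 3.1.** *Assume (i) and (ii) of theorem 1.1, and let $t_n\ge0$ be measurable with $P_n^{\Pi_n}t_n=o(a_n)$. Then the events*

$$
A_n=\{x:\Pi(B_n(\theta_0)|x)>t_n(x)\}
$$

*satisfy $P_{\theta_0,n}(A_n)\to1$. For every $x\in A_n$ and every $D\in\mathscr G$ with $\Pi(\Theta\setminus D|x)\le t_n(x)$, all sets associated with $D$ under $B_n$ contain $\theta_0$.*

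Theorem 1.1 is the case $t_n=\gamma_n+1_{N_n}$. The last assertion of lemma 2.2 gives non-coverage probability $o(c_n)$ under the refined condition (ii') of [4, section 4.4].

Theorem 3.1 says more than theorem 1.1 in two ways. First, $A_n$ does not depend on the credible set, which may therefore be chosen after inspection of the data by any rule, measurable or not. Second, the credible level has to be high only on prior predictive average. This accommodates approximate posteriors (see example B.2).

The event $A_n$ cannot be enlarged. If $x\notin A_n$, then $D=\Theta\setminus B_n(\theta_0)$ has the required credibility, and the smallest set associated with it omits $\theta_0$.

## 4 Posterior concentration

For the other three theorems of [4], we let $t_n$ be a multiple of the posterior probability that a test errs. As in Schwartz's theorem [8], the existence of tests is a hypothesis.

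### 4.1 Consistency and rates

**Theorem 4.1.** *Assume (2). Let $V_n\in\mathscr G$ and measurable $\phi_n:\mathscr X_n\to[0,1]$ satisfy*

$$
\int_{B_n}P_{\theta,n}\phi_n\,d\Pi_n(\theta)+\int_{V_n}P_{\theta,n}(1-\phi_n)\,d\Pi_n(\theta)=o(a_n). \tag{4}
$$

*Then for every $0<\epsilon<1$,*

$$
P_{\theta_0,n}\bigl(\Pi(V_n|X^n)<\epsilon\,\Pi(B_n|X^n)\bigr)\to1.
$$

*In particular, $\Pi(V_n|X^n)\to0$ in $P_{\theta_0,n}$-probability.*

This contains the theorem on rates [4, theorem 4.4]. The consistency theorem [4, theorem 4.2] is the case of fixed $\Pi$, $B$ and $V$, with $b_n=\Pi(B)$.

### 4.2 Bayes factors

For disjoint $B,V\in\mathscr G$ of positive prior mass, the Bayes factor is

$$
F_n=\frac{\Pi(B|X^n)}{\Pi(V|X^n)}\,\frac{\Pi_n(V)}{\Pi_n(B)}.
$$

**Theorem 4.2.** *Suppose that for some $a_n>0$,*

*(i) there are tests with $P_n^{\Pi_n|B}\phi_n+P_n^{\Pi_n|V}(1-\phi_n)=o(a_n)$,*

*(ii) $P_{\theta,n}\lhd a_n^{-1}P_n^{\Pi_n|B}$ for all $\theta\in B$, and $P_{\theta,n}\lhd a_n^{-1}P_n^{\Pi_n|V}$ for all $\theta\in V$.*

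*Then, in $P_{\theta,n}$-probability, $F_n^{-1}\to0$ for $\theta\in B$ and $F_n\to0$ for $\theta\in V$.*

In theorem 4.8 of [4], the two errors in (i) are weighted by $\Pi_n(B)$ and $\Pi_n(V)$. The two statements are equivalent for a fixed prior, and whenever these masses stay away from zero. Without such a restriction the weighted condition is insufficient (see example B.3).

## 5 Conclusions

We close with an account of what has been simplified.

*Coverage depends on one real-valued statistic.* The only probability to be estimated is that of a comparison between $\Pi(B_n(\theta_0)|X^n)$ and a threshold. Set-valued maps never appear under an integral, so their domains and measurability play no part in that estimate. The original proof occupies only a paragraph and also rests on Bayes's rule. For theorem 1.1 alone, the gain therefore lies more in these removals than in length.

*One lemma serves all four theorems.* In [4], coverage has its own argument, while concentration passes through a testing inequality and its sequential form (lemma 2.2 and proposition 2.3 there). Here remote contiguity is invoked once, and each theorem follows from a choice of $t_n$ and a pointwise inequality.

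## A Definitions and conventions

The data $X^n$ take values in a measurable space $(\mathscr X_n,\mathscr B_n)$ and have law $P_{\theta_0,n}$. The parameter space $(\Theta,\mathscr G)$ carries priors $\Pi_n$, and $\theta\mapsto P_{\theta,n}(A)$ is measurable for all $A\in\mathscr B_n$. We write $Pf=\int f\,dP$. For $G\in\mathscr G$ with $\Pi_n(G)>0$, the *local prior predictive distribution* is

$$
P_n^{\Pi_n|G}(A)=\frac1{\Pi_n(G)}\int_GP_{\theta,n}(A)\,d\Pi_n(\theta).
$$

The choice $G=\Theta$ gives the *prior predictive distribution* $P_n^{\Pi_n}$.

A *posterior* is a family of measurable maps $x\mapsto\Pi(G|x)\in[0,1]$ that satisfies Bayes's rule,

$$
\int_A\Pi(G|x)\,dP_n^{\Pi_n}(x)=\int_GP_{\theta,n}(A)\,d\Pi_n(\theta),\qquad A\in\mathscr B_n,\ G\in\mathscr G. \tag{A.1}
$$

By linearity and monotone convergence, the indicator of $A$ may be replaced by any measurable $\phi:\mathscr X_n\to[0,1]$.

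Whenever credible sets are discussed, $\Pi(\cdot|x)$ is understood to be a probability measure, as it is in [4]. If this holds only outside a $P_n^{\Pi_n}$-null set, add the indicator of that set to $t_n$. The mean of $t_n$ is unchanged and $A_n$ then avoids the null set. The probability of a non-measurable coverage event is read as inner probability.

## B Applications and examples

### B.1 Coverage without concentration

**Example B.1.** Let the observations be i.i.d. $N(\theta_0,1)$, with prior $\Pi=N(0,1)$ and $B_n(\theta)=[\theta-1/n,\theta+1/n]$. Condition (i) of theorem 1.1 holds with $b_n=c/n$, for some $c=c(\theta_0)>0$. For $\theta\in B_n(\theta_0)$, the total-variational distance between $P_{\theta,n}$ and $P_{\theta_0,n}$ is at most $\sqrt n\,|\theta-\theta_0|\le n^{-1/2}$. Hence

$$
P_{\theta_0,n}\phi_n\le P_n^{\Pi|B_n(\theta_0)}\phi_n+n^{-1/2}
$$

for all tests $\phi_n$, and (ii) holds for any $a_n=o(1/n)$. But the posterior is normal with variance $1/(n+1)$, so $\Pi(B_n(\theta_0)|x)=O(n^{-1/2})$ uniformly in $x$. The theorem applies although the posterior mass of $B_n(\theta_0)$ vanishes. $\Box$

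### B.2 Approximate posteriors

**Example B.2.** Assume (i) and (ii) of theorem 1.1. Suppose that we compute probability measures $Q_n(\cdot|x)$ with

$$
\sup_{G\in\mathscr G}\bigl|Q_n(G|x)-\Pi(G|x)\bigr|\le\delta_n(x),
$$

where $\delta_n$ is measurable and $P_n^{\Pi_n}\delta_n=o(a_n)$. If $Q_n(\Theta\setminus D_n(x)|x)\le\gamma_n=o(a_n)$, theorem 3.1 applies with $t_n=\gamma_n+\delta_n$. Sets associated with the $D_n$ therefore cover $\theta_0$ asymptotically, whether or not (1) holds. $\Box$

### B.3 Bayes factors with vanishing prior mass

**Example B.3.** Let the observations be i.i.d. Bernoulli$(\theta)$. Put $\theta_k=1/(2k)$, $B=\{0\}$, $V=\{\theta_k:k\ge1\}$ and $\Theta=B\cup V$. With $a_n=1/(n+1)$, choose

$$
\Pi_n=a_n^2\,\delta_0+\tfrac12(1-a_n^2)\Bigl(\delta_{\theta_n}+\sum_{k\ge1}2^{-k}\delta_{\theta_k}\Bigr).
$$

The test $\phi_n=1$ has prior-weighted error $a_n^2=o(a_n)$. Condition (ii) of theorem 4.2 holds because $P_{0,n}=P_n^{\Pi_n|B}$ and $P_{\theta_k,n}\le2^{k+1}P_n^{\Pi_n|V}$. Yet under $\theta=0$ all observations are zero, so that

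$$
F_n^{-1}=\int(1-\theta)^n\,d\Pi_n(\theta|V)\ge\tfrac12\Bigl(1-\frac1{2n}\Bigr)^n\ge\tfrac14.
$$

The Bayes factor is inconsistent. $\Box$

## C Proofs

**Proof** (lemma 2.2). Let $E_n=\{x:\Pi(B_n|x)\le t_n(x)\}$. By (A.1),

$$
b_n\,P_n^{\Pi_n|B_n}(E_n)\le\int_{E_n}\Pi(B_n|x)\,dP_n^{\Pi_n}(x)\le P_n^{\Pi_n}t_n=o(a_n).
$$

Definition 2.1 with $\phi_n=1_{E_n}$ gives both assertions. $\Box$

**Proof** (theorems 3.1 and 1.1). By lemma 2.2, $P_{\theta_0,n}(A_n)\to1$. For $x\in A_n$, the set $B_n(\theta_0)$ has more posterior mass than $\Theta\setminus D$, so it meets $D$, and $\theta_0$ lies in every associated set. For theorem 1.1 take $t_n=\gamma_n+1_{N_n}$: then $A_n$ avoids $N_n$, and (1) permits the choice $D=D_n(x)$. $\Box$

**Proof** (proposition 2.3). Suppose that $P_n^{\Pi_n|B_n}\phi_n=o(a_n/b_n)$, and let $\epsilon>0$. By (A.1), the statistic $t_n(x)=\epsilon^{-1}\phi_n(x)\Pi(B_n|x)$ has $P_n^{\Pi_n}$-mean $o(a_n)$. Wherever $\phi_n(x)\ge\epsilon$, we have $\Pi(B_n|x)\le t_n(x)$. So (3) gives $P_{\theta_0,n}\phi_n\le\epsilon+o(1)$, and $\epsilon$ is arbitrary. $\Box$

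**Proof** (theorem 4.1). Write $u_n=\Pi(B_n|\cdot)$ and $v_n=\Pi(V_n|\cdot)$, and put

$$
t_n=\epsilon^{-1}\bigl(\phi_nu_n+(1-\phi_n)v_n\bigr)\ \ge\ \epsilon^{-1}\min(u_n,v_n). \tag{C.1}
$$

By (A.1) and (4), $P_n^{\Pi_n}t_n=o(a_n)$. Lemma 2.2 shows that $\min(u_n,v_n)<\epsilon u_n$ with $P_{\theta_0,n}$-probability tending to one. Since $\epsilon<1$, the minimum must then be $v_n$. $\Box$

**Proof** (theorem 4.2). Let $\theta_0\in B$, $0<\epsilon<1$ and $b_n=\Pi_n(B)$. Define $t_n$ by (C.1), now with $u_n=\Pi(B|\cdot)$ and $v_n=b_n\Pi(V|\cdot)/\Pi_n(V)$. By (A.1) and (i),

$$
P_n^{\Pi_n}t_n=\epsilon^{-1}b_n\bigl(P_n^{\Pi_n|B}\phi_n+P_n^{\Pi_n|V}(1-\phi_n)\bigr)=o(a_nb_n).
$$

By (ii), lemma 2.2 applies with $B_n=B$ and with $a_nb_n$ in place of $a_n$. As above, $F_n^{-1}=v_n/u_n<\epsilon$ with $P_{\theta_0,n}$-probability tending to one. For $\theta_0\in V$, interchange $B$ with $V$ and $\phi_n$ with $1-\phi_n$. $\Box$
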